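# Delay-independent error bounds for Metropolis-corrected asynchronous Gibbs sampling on low-complexity targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous Gibbs sampling lets workers update variables from out-of-date states. Terenin, Simpson and Draper proposed a Metropolis–Hastings test at the receiving worker, and suggested omitting it when it rarely rejects. We show that the test does not make the sampler exact, and prove that for a broad class of targets it nearly does.

Suppose that the $n$ transmitted variables have bounded total interaction, and that their full conditionals at typical states agree within a factor $e^r$ and have metric entropy $H$ at scale $\eta$. While states remain typical, a sweep of each of $m$ workers is within $O(\sqrt m\,(r\sqrt{H\log n}+\eta))$ of a sequential Gibbs sweep in $L^2$, however old the messages are. We assume a random scan, and either a fixed causally ordered schedule with conditionally independent shards, or Poisson clocks with a common latency.

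For regular, rapidly mixing latent variable models in which every shard keeps delivering updates, the total variation bias is $\tilde O(\sqrt{m/n})$ over polynomially long runs from a warm start. Without the test it can be of order one, even with zero latency and rejection probability $O(n^{-1/2})$. The proof rests on a bound for adaptive random-scan MCMC that does not require diminishing adaptation.

## 1 Introduction

Hierarchical Bayesian models often have one latent variable per observation, so that large data sets must be spread over a cluster. Asynchronous Gibbs sampling avoids synchronization by letting each worker sample from whatever state it currently holds. The resulting states do not form a Markov chain.

Most of the theory concerns the algorithm without any correction. Johnson et al. (2013) treat Gaussian targets. De Sa et al. (2016) and Daskalakis et al. (2018) treat discrete targets, mainly under Dobrushin's condition, and their bias bounds grow with the delay. Feng et al. (2021) simulate a sequential chain exactly by having nodes wait until an update can be resolved.

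Our starting point is Terenin et al. (2020). In their *exact asynchronous Gibbs* algorithm, a worker treats every incoming value as a Metropolis–Hastings (MH) proposal, and nobody waits. They state that every worker converges to the target under very general delays. They also observe that rejections are rare in hierarchical models, and their Diagnostic A regards this as grounds for omitting the test.

Their convergence proof integrates each worker's kernel against the product of the workers' marginal laws. Workers who exchange values are dependent, however. The proposal therefore depends on the receiver's own past, which makes the algorithm an adaptive MCMC method whose adaptation never diminishes. The standard theory (Roberts and Rosenthal, 2007; Łatuszyński et al., 2013) does not cover this, and Section 3.1 gives an example with a persistent bias.

This leaves open what the correction achieves. In a regular model with $n$ latent variables, a stale conditional differs from a fresh one by about $n^{-1/2}$, and a corrected update differs from a Gibbs update by the same amount. Adding these errors over a sweep gives nothing small, even if they are first squared, as in the perturbation theory of Lin et al. (2026).

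In this work we prove that the errors of the corrected updates cancel. The error of a whole sweep is the error of one update multiplied, up to a logarithm, by the square root of the entropy of the proposal family. This holds however proposals are selected from the family, so their age plays no role. To our knowledge this is the first quantitative guarantee for the corrected algorithm. We also show that its rare rejections are indispensable, and that they can be carried out while examining only a small fraction of the messages.

## 2 Corrected Asynchronous Gibbs Sampling

We use the following notation.

1. $\pi$ is the target on a product $\Theta\times X_1\times\dots\times X_n$ of standard Borel spaces, with $n\ge2$. It has a positive density with respect to a product measure.
2. $z=(\theta,x)$ is a state. The $x_j$ are transmitted. The parameter $\theta$, which may be absent, is not. The full conditional density of $x_j$ is $\pi_j(\cdot\mid z)$, and is defined for every $z$.
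3. $S_1,\dots,S_m$ partition $\{1,\dots,n\}$ into *shards*, one per worker.
4. $\|\cdot\|$ is the norm of $L^2(\pi)$. We identify a law with its density $f$ with respect to $\pi$. Its total variation distance from $\pi$ is at most $\frac12\|f-1\|$.

**Algorithm 1** (Terenin et al., 2020). Each worker holds its own state $z$ and makes steps of three kinds.

(i) *Local.* Update $\theta$ by a kernel that preserves $\pi$.

(ii) *Draw.* Choose $j$ uniformly from the worker's shard, sample $v\sim\pi_j(\cdot\mid z)$, send $(j,v,z)$ to the others, and set $x_j=v$.

(iii) *Receive.* Given a message $(j,v,y)$, set $x_j=v$ with probability
$$\min\left\{1,\ \frac{\pi_j(v\mid z)\,\pi_j(x_j\mid y)}{\pi_j(x_j\mid z)\,\pi_j(v\mid y)}\right\}.\tag{1}$$

We call this the *corrected* sampler. The *uncorrected* sampler accepts every message. The workers' initial states may depend on one another, but are independent of all later randomness.

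For $j\ne k$, define the interaction
$$J_{jk}=\sup\left|\log\frac{\pi(u,v)\,\pi(u',v')}{\pi(u,v')\,\pi(u',v)}\right|.$$
Here the displayed arguments are $x_j$ and $x_k$. The remaining coordinates are the same in all four terms, and the supremum runs over everything.

**Assumption 2** (Target). We have $\max_j\sum_{k\ne j}J_{jk}\le\alpha<\infty$. There are sets $B_j\subseteq X_j$, a set of typical states $G\subseteq\Theta\times\prod_jB_j$, and numbers $r\le1$, $H\ge1$, $\eta\ge0$ such that, with
$$\Delta_j(z,y)=\sup_{u\in B_j}\left|\log\frac{\pi_j(u\mid y)}{\pi_j(u\mid z)}\right|,$$
the following hold.

(a) $\Delta_j(z,y)\le r$ for all $j$ and all $z,y\in G$.

(b) There is a net of at most $e^H$ states in $G$ such that every $z\in G$ has a net point $\tilde z$ with $\sum_j\Delta_j(z,\tilde z)^2\le\eta^2$.

(c) $\sum_j\pi_j(B_j^c\mid z)\le\eta^2$ for all $z\in G$.

The number $\alpha$ need not be small, and it does not count dependence between $\theta$ and $x$. Condition (b) is a version of the low-complexity condition of Chatterjee and Dembo (2016).

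**Assumption 3** (Network). One of the following holds.

(A) *Fixed schedule.* The order of all steps, and the draw processed by each receipt, are fixed in advance. Messages may be lost or arbitrarily delayed, but are not overtaken: when a worker processes a draw, none of its earlier steps lies in the causal future of that draw. Moreover $J_{jk}=0$ between different shards.

(B) *Poisson clocks.* Each coordinate is drawn by its owner at the times of an independent rate-one Poisson process. Every draw reaches all other workers after the same latency $\tau\in[0,\infty)$. Local steps occur at fixed times. Shards may interact.

Causal delivery is a standard service of distributed systems (Birman et al., 1991). It can be enforced by buffering or discarding messages, neither of which stops a worker from sampling.

**Definition 4** (Guard and epochs). The *guarded* sampler is the corrected sampler, except that a receipt with $z\notin G$ or $y\notin G$ is replaced by a Gibbs update of $x_j$.

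Fix a worker. Each of its draws and receipts has an *index set*. Under (A), this is the shard from which the draw was made. Under (B), it is the worker's own shard before time $\tau$ and $\{1,\dots,n\}$ afterwards, and laws are understood conditionally on the times of this worker's steps.

An *epoch* consists of two parts, either of which may be empty.

1. An opening of any number of local steps and steps whose index set is the worker's own shard.
2. A stretch of draws and receipts in which each index set $I$ occurs at most $|I|$ times.

Divide the worker's steps into epochs. Let $T_k$ be the transition operator, acting on densities, of the sequential version of epoch $k$. This version makes the same local steps, and replaces every other step by a Gibbs update of a uniform coordinate in its index set.

**Theorem 5** (Delay-independent accuracy). *Under Assumptions 2 and 3, there is a constant $C$ depending only on $\alpha$ such that the following holds whenever*
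$$C\sqrt m\,\big(r\sqrt{H\log n}+\eta\big)\le\varepsilon\le1 .$$
*Let $f_k$ be the law of a worker's state after $k$ epochs of the guarded sampler, with $f_0\in L^2(\pi)$.*

*(a) For every $k$,*
$$\|f_k-T_kf_{k-1}\|\le\varepsilon\|f_{k-1}\| .$$
*Consequently $\|f_k-T_k\cdots T_1f_0\|\le2k\varepsilon\|f_0\|$ for $k\le1/\varepsilon$.*

*(b) Suppose that any $p$ consecutive operators $T_k$ together shrink the norm of every mean-zero function by at least half, and that $p\varepsilon\le1/8$. Then for every $k$,*
$$\|f_k-1\|\le2(3/4)^{\lfloor k/p\rfloor}\|f_0-1\|+12p\varepsilon .$$
*The same bound holds at every step of epoch $k+1$.*

*(c) Suppose that up to some time the workers make $K$ steps in total, in expectation, and that all their guarded laws have norm at most $F$. Then the corrected and guarded samplers can be coupled to agree up to that time, except with probability at most $(K+m)F\sqrt{\pi(G^c)}$.*

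*Proof.* Appendix A. ∎

The argument regards the other workers as an adversary who sees everything and chooses the proposal laws before the coordinate is selected. For each fixed choice, the MH kernel is a small perturbation of the Gibbs kernel, and the test makes this perturbation *self-adjoint*. We prove that taking the pointwise maximum over $N$ such perturbations costs only a factor $\sqrt{\log N}$ in $L^2$. The resulting bound for adaptive MCMC, Theorem 14, is sharp up to a factor $\sqrt{\log n}$ by Proposition 16.

### 2.1 Latent variable models

We now specialize to the setting for which Algorithm 1 was designed. The next statement concerns the original algorithm, with no guard.

**Corollary 6.** *Let $x_1,\dots,x_n$ be conditionally independent given $\theta\in\mathbb R^d$, and assume (A). Suppose that the following hold, with $\delta\le r^2\le1$.*

*(i) A set $G_0\subseteq\mathbb R^d$ has diameter at most $r$ in some norm $|\cdot|$, and $\pi(\theta\notin G_0)\le\delta$.*

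*(ii) For $\theta,\theta'\in G_0$ we have $\sum_j\pi_j(B_j^c\mid\theta)\le\delta$, and $|\log\pi_j(u\mid\theta)-\log\pi_j(u\mid\theta')|\le|\theta-\theta'|$ for all $u\in B_j$.*

*(iii) The maximal correlation between $\theta$ and $x$ under $\pi$ is at most $\sqrt c<1$.*

*(iv) In every epoch of every worker, the opening ends with a Gibbs update of $\theta$, and the stretch contains at least $|S_s|/2$ updates from each shard $S_s$.*

*(v) Every worker starts with $\|f_0-1\|\le F$.*

*Put $p=\lceil3/(1-c)\rceil$ and $\varepsilon=Cr\sqrt{md}\,\log n$, with $C$ universal, and suppose $p\varepsilon\le1/8$. After $k$ epochs of the corrected sampler, a worker's entire state is within total variation distance*
$$F(3/4)^{\lfloor k/p\rfloor}+6p\varepsilon+4(1+F)(K+m)\sqrt\delta$$
*of $\pi$, where $K$ is the number of steps made by all workers so far.*

*Proof.* Appendix A. ∎

Condition (iii) says that the ordinary two-block Gibbs sampler has a spectral gap. Condition (iv) concerns how many messages arrive, and puts no limit on their age.

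Call a sequence of models *regular* if (i)–(iii) hold with $d$ and $c$ fixed, $r=\tilde O(n^{-1/2})$, and $\delta$ decaying faster than every power of $n$. For such models, and $F$ and $K$ polynomial in $n$, the error after $O(\log n)$ epochs is $\tilde O(\sqrt{m/n})$. The corollary also permits $d$ to grow. If $r=\tilde O(\sqrt{d/n})$, then $\varepsilon=\tilde O(d\sqrt{m/n})$.

Terenin et al. advise against the correction when sending a data point with every message is too expensive. Most messages need not carry one.

**Proposition 7** (Sparse implementation). *In the setting of Corollary 6, suppose that local steps use $x$ only through a sum $\sum_jt_j(x_j)$, that all workers start with the same $x$, and that no message is lost. While all states lie in $G=G_0\times\prod_jB_j$, the corrected sampler can be run with an expected fraction at most $4r$ of the messages sent individually. The others are summarized by one sum per batch.*

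*Proof.* On this event the probability (1) is at least $e^{-2r}$. Let the sender generate the uniform variable for each receiver's test, and flag the message if this variable exceeds $e^{-2r}$. A message is flagged with probability at most $2r$, and unflagged messages are accepted.

Send a message individually if it is flagged, or if the previous message about the same coordinate was flagged. Include the data point, the sender's $\theta$, its old and new values, and the uniform variable. The receiver stores only those foreign coordinates on which it disagrees with their owner.

For every remaining message, the receiver's old and new values equal the sender's. The sender can therefore add up their effect on $\sum_jt_j(x_j)$. ∎

In a regular model, each worker thus examines $\tilde O(\sqrt n)$ individual messages per sweep.

## 3 Examples

### 3.1 Two binary variables: the correction is not exact

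Let $\theta,x\in\{0,1\}$ have uniform marginals and $\pi(\theta=x)=2/3$. Worker 1 owns $x$. Worker 2 owns an independent variable, which we ignore. In each round, both workers make a Gibbs update of $\theta$, then worker 1 draws $x$ and worker 2 receives it at once. Write $(\theta_i,x_i)$ for the state of worker $i$.

Let $D=\mathbb P(x_1\ne x_2)$ at the start of a round. After the local steps, $t=\mathbb P(\theta_1\ne x_2)=(1+D)/3$. A rejection requires $\theta_2=x_2\ne\theta_1$ and a proposal equal to $\theta_1$, and then has probability $3/4$. The next value of $D$ is therefore $\frac23\cdot t\cdot\frac23\cdot\frac34=(1+D)/9$. Hence $D\to1/8$ and $t\to3/8$.

When $\theta_1\ne\theta_2$, worker 2 changes $x_2$ with half the probability of a Gibbs update. At the end of the round,
$$\mathbb P(\theta_2=x_2)=\frac23-\frac29\Big(1-\frac t2\Big)+\frac29\Big(1-\frac{1-t}2\Big)\longrightarrow\frac{23}{36}\ne\frac23 .$$
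Some error term is thus necessary in Theorem 5, even without delays.

### 3.2 Gaussian random effects: rare rejections matter

Let the observations be $\mathsf y_j\mid x_j\sim N(x_j,\sigma^2)$, with $x_j\mid\theta\sim N(\theta,1)$ and a flat prior on $\theta$. Put $c=\sigma^2/(1+\sigma^2)$. After subtracting posterior means,
$$x_j\mid\theta\sim N(c\theta,c),\qquad\theta\mid x\sim N(\bar x,1/n),\qquad\operatorname{Var}_\pi\theta=\frac1{(1-c)n}.$$

All workers start from one common draw from $\pi$ and own $n/m$ coordinates each. In each round, they all make a Gibbs update of $\theta$. They then make $n/m$ draws each, in a fixed interleaving, and every draw is delivered immediately.

**Proposition 8.** *Fix $m\ge2$ and $c\in(0,1)$, and let $n\to\infty$. Put $q=1/e$ and $\lambda=q+(1-q)c$.*

*(a) In the uncorrected sampler, the acceptance probability (1) has mean $1-O(n^{-1/2})$, uniformly over messages.*

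*(b) In the uncorrected sampler, each worker's $\theta$ in round $k+1$ satisfies, uniformly in $k$,*
$$\frac{\mathbb E\,\theta^2}{\operatorname{Var}_\pi\theta}\le1-\Big(1-\frac1m\Big)\frac{(1-q)c^2}{1+\lambda}\big(1-\lambda^{2k}\big)+o(1).$$
*For $k\ge1$ and large $n$, its total variation distance from the posterior is bounded away from zero.*

*(c) In the corrected sampler, each worker's state is within $O(n^{-1/2}\log^3n)$ of $\pi$ in total variation for any polynomial number of rounds.*

*Proof.* Appendix B. ∎

Diagnostic A of Terenin et al. thus approves a sampler that is asymptotically wrong. For large $m$ and $k$ and for $c$ near one, the variance deficit guaranteed by (b) exceeds 31%. Rejecting about $\sqrt n$ messages per sweep moves $\bar x$ on the scale $n^{-1/2}$, which is the scale of the posterior.

### 3.3 The mean-field Ising model: beyond Dobrushin's condition

Let $\pi(x)\propto\exp(\beta n\bar x^2/2)$ on $\{-1,1\}^n$, with $\beta<1$ fixed. For $\beta<-1$ and large $n$, Dobrushin's condition fails. Large negative $\beta$ gives a discrete analogue of the near-singular Gaussian on which Terenin et al. show the uncorrected sampler diverging.

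Here $J_{jk}=4|\beta|/n$, and $\Delta_j(x,x')\le2|\beta|(|\bar x-\bar x'|+2/n)$. Take $B_j=\{-1,1\}$, $G=\{|\bar x|\le n^{-1/2}\log n\}$, and one net point for each value of $\bar x$ in $G$. Assumption 2 holds with
$$\alpha=4|\beta|,\qquad r=O(n^{-1/2}\log n),\qquad H=O(\log n),\qquad\eta=4|\beta|/\sqrt n .$$
Under (B), Theorem 5(a) therefore applies with $\varepsilon=O(\sqrt{m/n}\,\log^2n)$, whatever the latency.

## 4 Discussion

The MH test does much of what its authors hoped. Under our assumptions, delays matter only through the order in which a worker updates its coordinates, which is a question about a sequential sampler. A small rejection rate is the regime in which the corrected sampler is provably accurate. By Proposition 8, it does not certify the uncorrected one.

If the conditionals can be normalized and the receiver can sample from their residual, a maximal coupling could replace the test, as in speculative decoding (Leviathan et al., 2023). Algorithm 1 needs only unnormalized ratios at the receiver.

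The results have limits. They say nothing useful about lattice models, where $r$ is of order one. They exclude arrival orders that depend on the sampled values. The bound for all time and for arbitrary square-integrable starts uses the guard. Finally, our lower bound is for adversarial adaptation, and we do not know whether the rate $\sqrt{m/n}$ is attained by the workers of Algorithm 1 themselves.

## A Appendix: error analysis

We first prove a maximal inequality, then deduce the bound for adaptive chains, and finally check that each worker is such a chain.

The overall plan follows the treatment of elliptic operators with rough coefficients by Cordes (1956). We use the heat-flow duality of Petermichl and Volberg (2002) and a vector-valued square function in the manner of Xu (1998). The factor $\sqrt{\log N}$ has a Euclidean counterpart in Grafakos et al. (2006). Throughout, $C$ denotes a constant depending only on $\alpha$.

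**Definition 9** (Arrays). Let $E_j$ be conditional expectation given all coordinates except $x_j$, and let $D_j=1-E_j$. For an index set $I$, put
$$L=\sum_{j\in I}D_j,\qquad|g|_I^2=\langle g,Lg\rangle=\sum_{j\in I}\|D_jg\|^2 .$$
Write $\nabla_{j,v}g(z)$ for the change in $g$ when $x_j$ is replaced by $v$.

An *array* on $I$ is a family of symmetric measurable functions $a_j:X_j\times X_j\to\mathbb R$, $j\in I$. Given $N$ arrays $a^\ell$, all bounded by $\rho$ in absolute value, define
$$A_j^\ell g(z)=\int a_j^\ell(x_j,v)\,\nabla_{j,v}g(z)\,\pi_j(dv\mid z),\qquad A^\ell=\sum_{j\in I}A_j^\ell .$$
For an $\mathbb R^N$-valued function $u$, put
$$\|u\|_*=\Big\|\sum_\ell|u_\ell|\Big\|,\qquad|u|_*^2=\sum_{j\in I}\|D_ju\|_*^2 .$$

By symmetry of the array, $A_j^\ell$ is self-adjoint. It annihilates functions that do not depend on $x_j$. Thus
$$A_j^\ell=D_jA_j^\ell D_j,\qquad\max_\ell|A_j^\ell g|\le\rho\,(1+E_j)|g| .\tag{2}$$

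**Result 10** (Uniform convexity; Ball et al., 1994). *For $1<\gamma\le2$, the function $\Phi(\xi)=|\xi|_\gamma^2$ on $\mathbb R^N$ satisfies*
$$\Phi(\xi')\ge\Phi(\xi)+\nabla\Phi(\xi)\cdot(\xi'-\xi)+(\gamma-1)|\xi'-\xi|_\gamma^2 .$$

**Lemma 11** (Square function). $\displaystyle\int_0^\infty|e^{-sL}u|_*^2\,ds\le e^2\log(3N)\,\|u\|_*^2$.

*Proof.* Take $\gamma=1+1/\log(3N)$, so that $|\xi|_\gamma\le|\xi|_1\le e|\xi|_\gamma$. Put $u^s=e^{-sL}u$. By Result 10,
$$\begin{aligned}\frac d{ds}\mathbb E_\pi\Phi(u^s)&=\sum_{j\in I}\mathbb E_\pi\big[\nabla\Phi(u^s)\cdot(E_ju^s-u^s)\big]\\&\le\sum_{j\in I}\mathbb E_\pi\big[\Phi(E_ju^s)-\Phi(u^s)-(\gamma-1)|D_ju^s|_\gamma^2\big].\end{aligned}$$
Differentiation is justified because $L$ is bounded and $\nabla\Phi$ is continuous with linear growth. Jensen's inequality gives $\mathbb E_\pi\Phi(E_ju^s)\le\mathbb E_\pi\Phi(u^s)$. Integrate in $s$. ∎

**Lemma 12** (Bilinear bounds). *For scalar $h$ and $\mathbb R^N$-valued $u$,*
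$$\Big|\sum_\ell\langle A^\ell h,u_\ell\rangle\Big|\le2\rho\,|h|_I|u|_*,\qquad\Big|\sum_\ell\langle[L,A^\ell]h,u_\ell\rangle\Big|\le C\rho\,|h|_I|u|_* .$$

*Proof.* By (2), the first sum equals $\sum_j\sum_\ell\langle A_j^\ell D_jh,D_ju_\ell\rangle$. Its absolute value is at most $2\rho\sum_j\|D_jh\|\,\|D_ju\|_*$, and Cauchy–Schwarz gives the first bound.

Since $D_j$ commutes with $A_j^\ell$, we have $[L,A^\ell]=\sum_{j\ne k}[A_j^\ell,E_k]$. Fix $j\ne k$ in $I$, write $J=J_{jk}\le\alpha$, and condition on all other coordinates.

Let $\bar\pi$ be the product of the conditional marginals of $x_j$ and $x_k$. By the definition of $J$, the density of the pair with respect to $\bar\pi$ lies in $[e^{-J},e^J]$. So does the ratio of each full conditional to the corresponding marginal. Let bars denote operators defined using $\bar\pi$. Pointwise,
$$|(E_k-\bar E_k)h|\le(e^J-1)\bar E_k|h|,\qquad|(A_j^\ell-\bar A_j^\ell)h|\le\rho(e^J-1)(1+\bar E_j)|h| .$$
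The operators $\bar A_j^\ell$ and $\bar E_k$ commute. Comparing each of $A_j^\ell E_k$ and $E_kA_j^\ell$ with their product gives
$$\max_\ell\big|[A_j^\ell,E_k]h\big|\le2\rho(e^{2J}-1)(1+\bar E_j)\bar E_k|h| .$$
The right side has norm at most $C\rho J\|h\|$.

The commutator is antisymmetric and annihilates functions that depend on neither $x_j$ nor $x_k$. We may therefore replace $h$ by $h-\bar E_j\bar E_kh$, and likewise $u$. In norms taken under $\bar\pi$,
$$\|u-\bar E_j\bar E_ku\|_*\le\|u-\bar E_ju\|_*+\|u-\bar E_ku\|_*\le2\|D_ju\|_*+2\|D_ku\|_*,$$
because $u-\bar E_ju=(1-\bar E_j)D_ju$. The same holds for $h$. Returning to $\pi$ costs a constant factor. After integrating over the other coordinates, we obtain
$$\Big|\sum_\ell\langle[A_j^\ell,E_k]h,u_\ell\rangle\Big|\le C\rho J_{jk}\big(\|D_jh\|+\|D_kh\|\big)\big(\|D_ju\|_*+\|D_ku\|_*\big).$$
Sum over $j\ne k$, using Cauchy–Schwarz and $\sum_kJ_{jk}\le\alpha$. ∎

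**Proposition 13** (Maximal inequality). *For $g\in L^2(\pi)$,*
$$\Big\|\max_\ell|A^\ell g|\Big\|\le C\rho\sqrt{\log(3N)}\,\big(\|Lg\|+|g|_I\big).$$

*Proof.* By duality, it suffices to bound $\sum_\ell\langle A^\ell g,u_\ell\rangle$ when $\|u\|_*\le1$. Put $Q_s=e^{-s(1+L)}$. Differentiating $\sum_\ell\langle A^\ell Q_sg,Q_su_\ell\rangle$, which tends to zero as $s\to\infty$, gives
$$\sum_\ell\langle A^\ell g,u_\ell\rangle=\int_0^\infty\sum_\ell\big\langle2A^\ell Q_s(g+Lg)+[L,A^\ell]Q_sg,\ Q_su_\ell\big\rangle\,ds .$$
By Lemma 12, this is at most
$$C\rho\int_0^\infty\big(|Q_sLg|_I+|Q_sg|_I\big)\,|Q_su|_*\,ds .$$
The spectral theorem gives $\int_0^\infty|Q_sh|_I^2\,ds\le\frac12\min\{\|h\|^2,|h|_I^2\}$ for every $h$. Apply this with $h=Lg$ and $h=g$, and conclude by Cauchy–Schwarz and Lemma 11. ∎

We now allow the array to be chosen by any rule depending on the past.

**Theorem 14** (Adaptation that need not diminish). *Suppose $\max_j\sum_{k\ne j}J_{jk}\le\alpha$. Let $I_1,\dots,I_K$ be fixed index sets taking at most $M$ distinct values. Suppose that these values are disjoint, that $J_{jk}=0$ between them, and that each value $I$ occurs at most $|I|$ times. On each value, fix $N$ arrays bounded by $\rho$. Put $P_t=|I_t|^{-1}\sum_{j\in I_t}E_j$.*

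*Let $(Z_t)$ be adapted to a filtration $(\mathcal F_t)$. Suppose that for each $t$ there are $\mathcal F_{t-1}$-measurable random functions $b_j$ such that, with $z=Z_{t-1}$ and for all bounded $g$,*
$$\mathbb E[g(Z_t)\mid\mathcal F_{t-1}]=P_tg(z)+\frac1{|I_t|}\sum_{j\in I_t}\int b_j(v)\,\nabla_{j,v}g(z)\,\pi_j(dv\mid z),\tag{3}$$
$$\min_\ell\sum_{j\in I_t}\int\big(b_j(v)-a_j^\ell(x_j,v)\big)^2\,\pi_j(dv\mid z)\le\zeta^2 .\tag{4}$$
*Let $h_t$ be the law of $Z_t$, with $h_0\in L^2(\pi)$. If*
$$\varepsilon=C\sqrt M\,\big(\rho\sqrt{\log(3N)\log n}+\zeta\big)\le1,$$
*then $\|h_K-P_K\cdots P_1h_0\|\le\varepsilon\|h_0\|$.*

*Proof.* By (4) and Cauchy–Schwarz, the sum in (3) is bounded in absolute value by
$$\max_\ell|A^\ell g(z)|+\zeta\Big(\sum_{j\in I_t}\int(\nabla_{j,v}g(z))^2\,\pi_j(dv\mid z)\Big)^{1/2}.$$
This is a function of $z$ alone, and its second term has norm $\sqrt2\,\zeta|g|_{I_t}$.

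Let $\kappa=C\rho\sqrt{\log(3N)}$ be the constant in Proposition 13. On $I_t$ we have $L=|I_t|(1-P_t)$, so
$$\begin{aligned}&|\mathbb Eg(Z_t)-\mathbb EP_tg(Z_{t-1})|\\&\qquad\le\|h_{t-1}\|\Big(\kappa\|(1-P_t)g\|+(\kappa+\sqrt2\zeta)\,|I_t|^{-1/2}\langle g,(1-P_t)g\rangle^{1/2}\Big).\end{aligned}\tag{5}$$
By induction, this also shows that every $Z_t$ has a density in $L^2(\pi)$.

Take a bounded $g_K$ with $\|g_K\|\le1$, and put $g_{t-1}=P_tg_t$. We will sum (5) with $g=g_t$. Two estimates are needed.

First, $0\le P_t\le1$ implies $\langle g_t,(1-P_t)g_t\rangle\le\|g_t\|^2-\|g_{t-1}\|^2$. Since $\sum_t|I_t|^{-1}\le M$,
$$\sum_t|I_t|^{-1/2}\langle g_t,(1-P_t)g_t\rangle^{1/2}\le\sqrt M .\tag{6}$$

Second, the $P_t$ commute, because $E_jE_k=E_kE_j$ when $J_{jk}=0$. In their joint spectral representation, $P_t$ is multiplication by some $\lambda_t\in[0,1]$ depending on $t$ only through $I_t$. Let $\nu_t=\#\{i>t:I_i=I_t\}$ and $\Lambda_t=\prod_{i>t}\lambda_i$, so that $\Lambda_t\le\lambda_t^{\nu_t}$. The inequality $(\nu+1)(1-\lambda)\lambda^\nu\le1$ gives
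$$\sum_t(\nu_t+1)(1-\lambda_t)^2\Lambda_t^2\le\sum_t(\Lambda_t-\Lambda_{t-1})\le1 .$$
Hence $\sum_t(\nu_t+1)\|(1-P_t)g_t\|^2\le1$. Also $\sum_t(\nu_t+1)^{-1}\le M(1+\log n)$, so
$$\sum_t\|(1-P_t)g_t\|\le\sqrt{M(1+\log n)} .\tag{7}$$

The differences on the left of (5) telescope to $\langle g_K,h_K-P_K\cdots P_1h_0\rangle$. By (6) and (7), for a suitable $C$,
$$\|h_K-P_K\cdots P_1h_0\|\le\frac\varepsilon2\max_{t<K}\|h_t\| .$$
The same inequality holds for each initial segment. Thus $\max_t\|h_t\|\le\|h_0\|+\frac12\max_t\|h_t\|$, which gives $\max_t\|h_t\|\le2\|h_0\|$ and completes the proof. ∎

To apply this theorem, we need each message to be new to its receiver.

**Lemma 15** (Fresh messages). *Fix a worker under Assumption 3, and number its steps by $t$. There is a filtration, to which its state is adapted, with the following properties.*

*Local steps use randomness independent of $\mathcal F_{t-1}$. At any other step, there are $\mathcal F_{t-1}$-measurable states $y^s$, one for each shard $S_s$ in the index set. Given $\mathcal F_{t-1}$, the coordinate $j$ is uniform on the index set, the sender's state is $y^s$ for the owner $s$ of $j$, the proposal has law $\pi_j(\cdot\mid y^s)$, and the receiver's randomness is independent of these.*

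*Proof.* Give each step an independent random seed, and include the initial states in $\mathcal F_0$.

Under (A), let $\mathcal F_{t-1}$ contain the seeds of the worker's first $t-1$ steps and of their causal past. If step $t$ is a receipt, include also the seeds in the strict causal past of the corresponding draw. These $\sigma$-algebras increase, and they determine the sender's state. The seed of step $t$ is not included. Neither is the seed of the draw, since the message was not overtaken.

Under (B), steps before time $\tau$ use only the worker's own seeds. List every draw at the time when this worker processes it. After time $\tau$, the list is a superposition of $n$ independent rate-one Poisson processes. Given its times, the coordinates are therefore independent and uniform.

Let $\mathcal F_{t-1}$ contain the coordinates and seeds of previously listed draws, the seeds of all receipts of these draws, the worker's earlier local seeds, and all local seeds of other workers. If step $t$ occurs at time $\sigma$, let $y^s$ be the state of worker $s$ just before $\sigma-\tau$, or just before $\sigma$ for the fixed worker itself. Every draw affecting these states is listed before $\sigma$, so they are $\mathcal F_{t-1}$-measurable. ∎

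*Proof of Theorem 5.* The opening of an epoch agrees with its sequential version and does not increase the norm of the law. It remains to apply Theorem 14 to the stretch.

For states $z,y$, put $w_j^{z,y}(u)=\pi_j(u\mid y)/\pi_j(u\mid z)$. The proposal density multiplied by (1) equals
$$\min\{w_j^{z,y}(x_j),w_j^{z,y}(v)\}\,\pi_j(v\mid z).$$
By Lemma 15, equation (3) therefore holds with
$$b_j(v)=\min\{w_j^{z,y}(x_j),w_j^{z,y}(v)\}-1,$$
where $y=y^s$ for the owner $s$ of $j$. For the worker's own draws, and whenever the guard acts, $b_j=0$.

For a pair of net points $\tilde z,\tilde y$, define the array
$$a_j(u,v)=\big(\min\{w_j^{\tilde z,\tilde y}(u),w_j^{\tilde z,\tilde y}(v)\}-1\big)\,\mathbf 1\{u,v\in B_j\}.$$
It is symmetric, bounded by $e^r-1\le2r$, and zero when $\tilde z=\tilde y$.

Let $z,y\in G$ have net points $\tilde z,\tilde y$. For $v\in B_j$,
$$|b_j(v)-a_j(x_j,v)|\le e\,\big(\Delta_j(z,\tilde z)+\Delta_j(y,\tilde y)\big).$$
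For $v\notin B_j$ the difference is at most $2$, since $-1\le b_j(v)\le w_j^{z,y}(x_j)-1\le e-1$. Each shard thus contributes at most $(4e^2+4)\eta^2\le36\eta^2$ to (4).

On an index set containing $\mu$ shards, choose one pair of net points per shard. This gives $\rho=2r$, $N\le e^{2\mu H}$ and $\zeta=6\sqrt\mu\,\eta$. Under (A) we have $\mu=1$ and $M\le m$. Under (B), steps before time $\tau$ can be counted in the opening, so $\mu=m$ and $M=1$. Theorem 14 now gives the first claim of (a).

It follows that $\|f_k\|\le(1+\varepsilon)^k\|f_0\|$. Since the $T_k$ are contractions, the accumulated error is at most $((1+\varepsilon)^k-1)\|f_0\|$. This is at most $2k\varepsilon\|f_0\|$ when $k\varepsilon\le1$.

For (b), put $\chi_k=\|f_k-1\|$. Applying (a) to $p$ consecutive epochs gives
$$\chi_{k+p}\le\tfrac12\chi_k+2p\varepsilon(1+\chi_k)\le\tfrac34\chi_k+2p\varepsilon .$$
Hence $\chi_{ip}\le(3/4)^i\chi_0+8p\varepsilon$. An initial segment of an epoch is itself an epoch. So at any step of the next $p$ epochs, the distance from $1$ is at most $\frac54\chi_{ip}+2p\varepsilon$. This proves (b).

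For (c), run both samplers with the same seeds. They agree as long as every guarded state lies in $G$. A state with law $f$ lies outside $G$ with probability at most $\|f\|\sqrt{\pi(G^c)}$. Sum this bound over all steps and initial states, conditioning under (B) on each worker's step times in turn. ∎

*Proof of Corollary 6.* Here $\alpha=0$, and $G=G_0\times\prod_jB_j$ satisfies $\pi(G^c)\le2\delta$. A maximal $(r/\sqrt n)$-separated subset of $G_0$ has at most $(1+2\sqrt n)^d$ points. Assumption 2 thus holds with $\eta=r$ and $H=d\log(1+2\sqrt n)$, which gives the stated $\varepsilon$.

Let $R$ be the sequential operator of a stretch. It fixes functions of $\theta$. In the Hoeffding decomposition conditional on $\theta$, every other component involves some shard $S_s$. It is therefore multiplied by at most $(1-1/|S_s|)^{|S_s|/2}\le e^{-1/2}$.

The Gibbs update of $\theta$ maps a mean-zero function to a mean-zero function $h$ of $x$ alone. By (iii), $\|\mathbb E_\pi[h\mid\theta]\|^2\le c\|h\|^2$. Hence
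$$\|Rh\|^2\le\big(c+(1-c)/e\big)\|h\|^2,$$
and $p=\lceil3/(1-c)\rceil$ epochs at least halve the norm.

Theorem 5(b) gives the first two terms of the bound. It also shows that all guarded laws have norm at most $\frac52+2F$, so Theorem 5(c) gives the third. ∎

## B Appendix: details of the lower bounds

*Proof of Proposition 8.* In the uncorrected sampler, all workers share the same $x$. After $k$ rounds, put $U_k=n\,\mathbb E\bar x^2$ and $s_k=\mathbb Ex_j^2$, which does not depend on $j$. Initially $U_0=c/(1-c)$ and $s_0=c+O(1/n)$.

In the next round, worker $w$ draws $\theta_w=\bar x+\xi_w/\sqrt n$, with independent standard Gaussian $\xi_w$. Coordinate $j$ is left untouched with probability $q_n=(1-m/n)^{n/m}\to q$. Otherwise its final value has law $N(c\theta_{w(j)},c)$, where $w(j)$ is its owner.

The indicators of being untouched are independent across shards. Within a shard, their covariance is $(1-2m/n)^{n/m}-q_n^2$, which is nonpositive and $o(1)$. Given $x$ and all the $\theta_w$, the new value of $\sqrt n\,\bar x$ therefore has mean
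$$\big(q_n+(1-q_n)c\big)\sqrt n\,\bar x+(1-q_n)c\,\bar\xi$$
and variance at most
$$c(1-q_n)+\big(q_n(1-q_n)+o(1)\big)\,\frac1n\sum_j\big(x_j-c\theta_{w(j)}\big)^2 .\tag{8}$$
Moreover,
$$s_{k+1}=q_ns_k+(1-q_n)\big(c+c^2\,\mathbb E\theta_w^2\big),\qquad\mathbb E\theta_w^2=\frac{U_k+1}n\le s_k+\frac1n .$$

These relations show that $s_k$ is bounded uniformly in $k$ and $n$. Hence so are the expectation of (8) and $U_k$. It follows that $\mathbb E\theta_w^2=O(1/n)$ and $s_k=c+O(1/n)$. The expectation of (8) is thus $c(1-q^2)+o(1)$, and
$$U_{k+1}\le\lambda^2U_k+\frac{(1-q)^2c^2}m+c(1-q^2)+o(1).$$
Since $(1-\lambda^2)U_0=(1-q)^2c^2+c(1-q^2)$, this reads
$$U_{k+1}-U_0\le\lambda^2(U_k-U_0)-\Big(1-\frac1m\Big)(1-q)^2c^2+o(1).$$
Iterating, and using $1-\lambda^2=(1-q)(1-c)(1+\lambda)$, gives the inequality in (b).

Under $\pi$, the law of $n\theta^2$ does not depend on $n$. For a large fixed $R$, the expectations of the bounded function $\min\{n\theta^2,R\}$ under the two laws therefore differ by at least a positive constant. This proves the total variation claim.

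For (a), the logarithm of the ratio in (1), with receiver $w$ and sender $s$, is $(\theta_w-\theta_s)(v-x_j)$. We have $\mathbb E(\theta_w-\theta_s)^2=2/n$ and $\mathbb E(v-x_j)^2=O(1)$. Cauchy–Schwarz gives the claim.

For (c), take $G_0=\{|\theta|\le n^{-1/2}\log n\}$, $B_j=[-\log n,\log n]$, and the norm $2\log n$ times the absolute value. Conditions (i) and (ii) of Corollary 6 hold with $r=4n^{-1/2}\log^2n$ and $\delta=e^{-\Omega(\log^2n)}$. The pair $(\theta,\bar x)$ is Gaussian with correlation $\sqrt c$, and $\theta$ depends on $x$ only through $\bar x$, so (iii) holds. Each round is an epoch satisfying (iv), and $F=0$. ∎

**Proposition 16** (Sharpness of Theorem 14). *Let $\pi$ be uniform on $\{-1,1\}^n$, let $d$ divide $n$, and let $0<\rho<1$. There is a process satisfying (3) and (4), with $I_t=\{1,\dots,n\}$, $N=2^d$, $\zeta=0$ and $h_0=1$, such that*
$$\max_{t\le n}\|h_t-1\|\ge\tfrac1{10}\min\{1,\rho\sqrt d\}.$$

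*Proof.* Split the coordinates into $d$ equal groups, with sums $W_1,\dots,W_d$ and total $W$. At each step, use $a_j\equiv-\rho$ on groups with $W_i>0$, and $a_j\equiv0$ on the rest. The first choice is the MH kernel whose proposal gives $+1$ probability $(1+\rho)/2$. Then
$$\mathbb EW(Z_{t+1})=\Big(1-\frac1n\Big)\mathbb EW(Z_t)+\frac\rho n\sum_i\mathbb EW_i^+(Z_t).$$

Hölder's inequality and the fourth moment give $\mathbb E_\pi W_i^+\ge\sqrt{n/(12d)}$, while $\|W_i^+\|=\sqrt{n/(2d)}$. Suppose that $\|h_t-1\|\le1/10$ for all $t<n$, since otherwise we are done. Then $\mathbb EW_i^+(Z_t)\ge\frac15\sqrt{n/d}$, and the recursion gives
$$\mathbb EW(Z_n)\ge\tfrac15(1-1/e)\,\rho\sqrt{nd}.$$
Since $\mathbb E_\pi W=0$ and $\|W\|=\sqrt n$, we conclude that $\|h_n-1\|\ge\rho\sqrt d/10$. ∎
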